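\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ac}{\operatorname{ac}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\ball{\mathbb{B}}
\def\one{\mathbf{1}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\def\PP{\mathcal{P}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Epi-Convergence of Mollified Functions under Arbitrary Kernels}

\vskip 0.4truecm
Claude. Autonomous unpublished manuscript
\end{center}

\vskip 0.3truecm

\noindent {\bf Abstract}. We determine the mollifiers on a separable Banach space under which the mollifications of every bounded lower semicontinuous function epi-converge. The criterion is a zero-one law for concentration functions, and the epi-limit is an essential lower limit relative to a $\sigma$-ideal. For a kernel rescaled by a vanishing bandwidth, the criterion leads to two classifications. On $\R^d$, it holds if and only if the kernel is absolutely continuous on its affine hull. For an infinite random series with independent and identically distributed coefficients, it holds if and only if all small dilates of the coefficient law are convolution factors of that law. In particular, nonconstant bounded coefficients always fail, and the normal laws are the only nondegenerate ones with tails $O(\exp(-c|u|^p))$, $p>1$, that succeed. Applications concern smoothing in function spaces, sign constraints, and varying integrands.

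\baselineskip=15pt

\section{Introduction}

A discontinuous objective function $g$ is often replaced by the average $x\mapsto \E[g(x+t\xi)]$, where $\xi$ is a random vector and $t>0$ is a small bandwidth. The behavior of minimizers and minimum values as $t\downarrow 0$ is then governed by the epi-limit of the averages \cite{Attouch,VaAn}. This limit need not be $g$, because averaging can erase a thin valley of the graph. A more basic issue is whether there is a limit at all. In this paper, we ask for which laws of $\xi$ the averages epi-converge for every bounded lower semicontinuous $g$.

Earlier work places the assumptions on the function or changes the approximation. Ermoliev, Norkin, and Wets \cite{ENW} consider mollifiers with densities on $\R^d$. They prove epi-convergence to $g$ when $g$ is lower semicontinuous and each value of $g$ can be approached through points of continuity. General theorems on expectation functions under weakly convergent probabilities \cite{DupacovaWets,FKR} need upper semicontinuity in the random variable along a recovery sequence, which for mollifiers is a restriction of the same nature. Tian and Royset \cite{TianRoyset} handle discontinuous integrands by modifying the integrands and relaxing the problem. Our starting point is the treatment of mollifiers by Feinberg, Kasyanov, and Royset \cite[Section~4.2]{FKR}, who admit normed spaces and drop the customary assumption of absolute continuity. Their theorem concerns a relaxed problem in which the probability is a decision variable, and its recovery sequences use the point mass at the origin. It therefore leaves open what happens to the averages themselves in this generality.

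We show that both generalizations affect the answer. On $\R^d$, absolute continuity on an affine subspace is {\em necessary}: every other kernel fails for some $g$. In infinite dimensions, smooth densities of the coordinates do not suffice, and convergence depends on how their law factorizes. Normal and Laplace coefficients work, while uniform coefficients and smooth bump densities do not. We are not aware of earlier necessary conditions of this kind.

Throughout, $\X\neq\{0\}$ is a separable real Banach space and all measures are Borel. A {\em mollifier} is a sequence of probabilities $\{P^\nu,\nu\in\N\}$ on $\X$ converging weakly to the point mass $\delta_0$. For a bounded Borel function $g:\X\to\R$, the {\em mollified functions} are
\[
S^\nu g(x):=\int_\X g(x+\xi)\,P^\nu(d\xi),\quad x\in\X.
\]
We call the mollifier {\em admissible} if $\{S^\nu g,\nu\in\N\}$ epi-converges, to some function, for every bounded lower semicontinuous $g$. For a measure $\mu$ and $t>0$, the {\em dilate} $\mu_t$ is the image of $\mu$ under $x\mapsto tx$. A probability $\mu$ is an {\em admissible kernel} if $\{\mu_{t_\nu},\nu\in\N\}$ is an admissible mollifier for all positive $t_\nu\to0$. Since two sequences can be interlaced, the epi-limit then does not depend on the bandwidths.

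Section 2 collects facts about concentration functions. Section 3 contains the criterion and the two classifications, and Section 4 gives applications. The proof that absolute continuity is necessary is in the appendix.

\section{Preliminaries}

Functions $h^\nu:\X\to[-\infty,+\infty]$ {\em epi-converge} to $h$ if, for every $x\in\X$,
\begin{itemize}
\item[{\rm(i)}] $\liminf_\nu h^\nu(x^\nu)\geq h(x)$ for all $x^\nu\to x$;
\item[{\rm(ii)}] $\limsup_\nu h^\nu(x^\nu)\leq h(x)$ for some $x^\nu\to x$.
\end{itemize}
The same definition applies on any metric space. Condition (i) is inherited by subsequences. By a diagonal argument, (ii) holds if $\limsup_\nu\inf_{\ball(x,\delta)}h^\nu\leq h(x)$ for all $\delta>0$, where $\ball(x,\delta)$ is the closed ball. We abbreviate lower and upper semicontinuous by lsc and usc. The function $\one_A$ equals $1$ on $A$ and $0$ elsewhere. A probability $Q$ is a {\em factor} of a probability $R$ if $R=\rho*Q$ for some probability $\rho$.

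Fix a mollifier. For a Borel function $h:\X\to[0,1]$ and a Borel set $A$, the {\em concentration functions} are
\[
q^\nu(h):=\sup_{y\in\X}S^\nu h(y),\qquad q^\nu(A):=q^\nu(\one_A)=\sup_{y\in\X}P^\nu(A-y).
\]
They are monotone, subadditive, and translation invariant. For a kernel $\mu$, we write $q_t(A):=\sup_y\mu_t(A-y)$ and note that $q_t(sA)=q_{t/s}(A)$ for $s>0$. If $h$ vanishes outside a set $K$, then
\begin{equation}\label{eq:local}
S^\nu h(y)\leq P^\nu\big(\{\xi:\|\xi\|\geq\dist(y,K)\}\big).
\end{equation}
Thus, $\dist(y^\nu,K)\to0$ along any subsequence on which $S^\nu h(y^\nu)$ is bounded away from zero.

Let $\HH$ be the set of usc functions $h:\X\to[0,1]$ that vanish outside a compact set and attain the value $1$. By translation invariance,
\begin{equation}\label{eq:atom}
q^\nu(\{0\})\leq q^\nu(h)\quad\forall h\in\HH.
\end{equation}

\begin{lemma}\label{lm:conc}{\rm(concentration functions)}
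\begin{itemize}
\item[{\rm(a)}] If Borel functions $h,h':\X\to[0,1]$ vanish outside disjoint compact sets, then $q^\nu(h+h')\leq\max\{q^\nu(h),q^\nu(h')\}+o(1)$ as $\nu\to+\infty$.
\item[{\rm(b)}] If $h_k\in\HH$ decrease pointwise to $h$, then $q^\nu(h_k)\downarrow q^\nu(h)$ for each fixed $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the two compact sets are at distance $2\delta>0$. Every point is at distance at least $\delta$ from one of them, so \eqref{eq:local} applies.

For (b), let $0<c<\lim_kq^\nu(h_k)$. Choose compact sets $K$ and $L$ such that $h_1$ vanishes outside $K$ and $P^\nu(L)>1-c$. The sets $\{S^\nu h_k\geq c\}$ are nonempty, decreasing, closed by Fatou's lemma, and contained in the compact set $K-L$. They have a common point $y$, and $S^\nu h(y)\geq c$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lm:factor}{\rm(factors)}
If $P^\nu$ is a factor of a probability $R$ for all sufficiently large $\nu$, then $q^\nu(A)\to1$ for every Borel set $A$ with $R(A)>0$.
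\end{lemma}
\begin{proof}
Write $R=\rho^\nu*P^\nu$. Let $K\subset A$ be compact with $R(K)>0$, let $K_\delta$ be its closed $\delta$-neighborhood, and set $p^\nu:=P^\nu(\{\|\xi\|>\delta\})$, so that $p^\nu\to0$. Then
\[
R(K)\leq q^\nu(K)\rho^\nu(K_\delta)+p^\nu,\qquad \rho^\nu(K_\delta)\leq R(K_{2\delta})+p^\nu.
\]
Hence $\liminf_\nu q^\nu(A)\geq R(K)/R(K_{2\delta})$, and this ratio tends to $1$ as $\delta\downarrow0$.
\end{proof}

\section{Main Results}

Theorem~\ref{th:general} characterizes admissibility for arbitrary mollifiers, as in \cite[Section~4.2]{FKR}, and identifies the epi-limit. Theorem~\ref{th:finite} classifies the admissible kernels on $\R^d$. Theorem~\ref{th:series} does the same for random series in infinite dimensions.

Given a mollifier, let $\NN$ be the family of Borel sets $A$ with $q^\nu(A)\to0$. The {\em essential lower limit} of a bounded Borel function $g$ is
\[
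g_\NN(x):=\sup\big\{\alpha\in\R~:~\ball(x,\delta)\cap\{g<\alpha\}\in\NN\mbox{ for some }\delta>0\big\}.
\]
It lies between $\inf g$ and $\sup g$, because no ball belongs to $\NN$.

\begin{theorem}\label{th:general}{\rm(zero-one law for mollifiers)}
For a mollifier $\{P^\nu,\nu\in\N\}$, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] the mollifier is admissible;
\item[{\rm(b)}] $S^\nu g$ epi-converges to $g_\NN$ for every bounded Borel function $g$;
\item[{\rm(c)}] for every Borel set $A$, either $q^\nu(A)\to0$ or $q^\nu(A)\to1$;
\item[{\rm(d)}] there are nonnegative $\eps_m\to0$ such that, for every $m\in\N$ and Borel set $A$,
\[
P^m(A)>\eps_m\quad\Longrightarrow\quad q^\nu(A)\to1.
\]
\end{itemize}
In that case, $\NN$ is closed under countable unions.
\end{theorem}
\begin{proof}
Clearly, (b) implies (a). Suppose that (d) holds and $q^\nu(A)\not\to1$. Applying (d) to the translates of $A$, we obtain $q^m(A)\leq\eps_m$ for all $m$. This proves (c) and shows that $\NN=\{A:q^m(A)\leq\eps_m~\forall m\}$. So $\NN$ is closed under increasing countable unions. It is closed under finite unions by subadditivity.

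Suppose that (c) holds, and fix $g$ and $x$. If $\alpha<g_\NN(x)$, then $A:=\ball(x,\delta)\cap\{g<\alpha\}\in\NN$ for some $\delta>0$. For $x^\nu\to x$, this gives
\[
P^\nu\big(\{\xi:g(x^\nu+\xi)<\alpha\}\big)\leq q^\nu(A)+o(1)\to0,
\]
and so $\liminf_\nu S^\nu g(x^\nu)\geq\alpha$. If $\alpha>g_\NN(x)$, then for every $\delta>0$ the corresponding set $A$ has $q^\nu(A)\to1$. Choose $y^\nu$ with $P^\nu(A-y^\nu)\to1$. Then $\limsup_\nu S^\nu g(y^\nu)\leq\alpha$, and $y^\nu\in\ball(x,2\delta)$ for large $\nu$ by \eqref{eq:local}. This proves (b).

It remains to derive (d) from (a), which we do in three steps.

{\em Step 1: the limit $q(h):=\lim_\nu q^\nu(h)$ exists for each $h\in\HH$.} The function $-h$ is bounded and lsc, so $S^\nu(-h)$ epi-converges to some $\varphi\leq0$. Condition (ii) gives $\liminf_\nu q^\nu(h)\geq-\inf\varphi$. Let $c:=\limsup_\nu q^\nu(h)$, which we may assume is positive. Choose $y^\nu$ with $S^\nu h(y^\nu)\to c$ along a subsequence. By \eqref{eq:local} and compactness, a further subsequence converges to some $y$. Condition (i) gives $c\leq-\varphi(y)\leq-\inf\varphi$.

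{\em Step 2: the numbers $\eps_m:=\sup_{h\in\HH}\max\{0,q^m(h)-q(h)\}$ tend to zero.} Suppose that $\eps_m>4\eps>0$ for infinitely many $m$. Given $r>0$, take such an $m$, as large as we wish, with $P^m(\{\|\xi\|>r\})<\eps$. After a translation, some $h\in\HH$ has $S^mh(0)>q(h)+4\eps$. Multiplying $h$ by $\one_{\ball(0,r)}$ and dividing by the maximum of the product, we obtain $h'\in\HH$ with $q^m(h')>q(h')+3\eps$.

Fix a unit vector $e$. By translating such functions, we obtain $m_k\to+\infty$ and $h_k\in\HH$, vanishing outside the disjoint balls $\ball(2^{-k}e,2^{-k-2})$, with $q^{m_k}(h_k)>q(h_k)+3\eps$. After passing to a subsequence and relabeling, there is $\beta$ such that $\beta\leq q(h_k)\leq\beta+\eps$ for all $k$. The sum of $\one_{\{0\}}$ and any subfamily of the $h_k$ belongs to $\HH$. In particular, this holds for $f_k:=\one_{\{0\}}+\sum_{j\geq k}h_j$, and $f_k\downarrow\one_{\{0\}}$.

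We select indices $1=k_1<k_2<\cdots$ recursively. Given $H_i:=h_{k_1}+\dots+h_{k_i}$, Lemma~\ref{lm:conc}(a) and \eqref{eq:atom} furnish $\nu_i\geq i$ with $q^{\nu_i}(H_i+\one_{\{0\}})<\beta+2\eps$. Lemma~\ref{lm:conc}(b) then furnishes $k_{i+1}>k_i$ with $q^{\nu_i}(H_i+f_{k_{i+1}})<\beta+2\eps$. The function $h:=\one_{\{0\}}+\sum_ih_{k_i}\in\HH$ satisfies
\[
q^{\nu_i}(h)<\beta+2\eps,\qquad q^{m_{k_i}}(h)>\beta+3\eps\qquad\forall i\in\N.
\]
This contradicts Step 1.

{\em Step 3: these numbers satisfy {\rm(d)}.} Let $A$ be a nonempty Borel set and $\ell:=\liminf_\nu q^\nu(A)$. For compact sets $\emptyset\neq K\subset A$ and $L\subset\X\setminus A$, the function $h:=\one_K+\ell\one_L$ belongs to $\HH$. Lemma~\ref{lm:conc}(a) gives $q(h)\leq\ell$, and therefore $P^m(K)+\ell P^m(L)\leq\ell+\eps_m$. Inner regularity yields $(1-\ell)P^m(A)\leq\eps_m$. The same holds for every translate of $A$, so
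\[
(1-\ell)\,q^m(A)\leq\eps_m\quad\forall m\in\N.
\]
If $\ell<1$, then $q^m(A)\to0$. Thus $\ell=0$ and $P^m(A)\leq\eps_m$ for all $m$, which proves (d).
\end{proof}

An admissible mollifier recovers $g$ exactly when $g=g_\NN$. This equality holds for bounded functions satisfying the condition of \cite{ENW}, since $\ball(x,\delta)\cap\{g<\alpha\}$ then contains a ball whenever $\alpha>g(x)$. It can also hold when that condition fails; see Section~\ref{sec:sign}.

For kernels, scale invariance removes the errors $\eps_m$.

\begin{corollary}\label{cor:density}{\rm(density property)}
A probability $\mu$ on $\X$ is an admissible kernel if and only if, for every Borel set $A$,
\begin{equation}\label{eq:D}
\mu(A)>0\quad\Longrightarrow\quad\lim_{t\downarrow0}q_t(A)=1.
\end{equation}
In that case, $\NN$ consists of the Borel sets $A$ with $\mu_t(A-y)=0$ for all $t>0$ and $y\in\X$.
\end{corollary}
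\begin{proof}
If \eqref{eq:D} holds, then scaling and translation show that $q_t(A)\to1$ as soon as $\mu_s(A-y)>0$ for some $s$ and $y$. This gives Theorem~\ref{th:general}(c) for all bandwidths, as well as the description of $\NN$.

Conversely, let $\mu$ be admissible and $\mu(A)>0$. Apply Theorem~\ref{th:general}(d) to $P^\nu=\mu_{1/\nu}$ and choose $m$ with $\eps_m<\mu(A)=P^m(A/m)$. Then $q_{m/\nu}(A)=q_{1/\nu}(A/m)\to1$. Interlacing $\{m/\nu,\nu\in\N\}$ with any other vanishing sequence and using Theorem~\ref{th:general}(c), we obtain \eqref{eq:D}.
\end{proof}

We now turn to finite dimensions. Lebesgue measure on a single point is understood to be the point mass.

\begin{theorem}\label{th:finite}{\rm(admissible kernels on Euclidean spaces)}
A probability on $\R^d$ is an admissible kernel if and only if it is absolutely continuous with respect to Lebesgue measure on the affine hull of its support.
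\end{theorem}
\begin{proof}
Property \eqref{eq:D} is unaffected by a translation of $\mu$, so we may assume that the affine hull is a linear subspace $W$. For $A\subset W$, only points $y\in W$ can have $\mu_t(A-y)>0$. Hence \eqref{eq:D} holds in $\R^d$ if and only if it holds in $W$. The case $W=\{0\}$ is trivial, and we may take $W=\R^d$.

Suppose that $\mu$ is absolutely continuous and $\mu(A)>0$. Then $A$ has a Lebesgue density point $y$. As $t\downarrow0$, the functions $x\mapsto\one_A(y+tx)$ tend to $1$ locally in Lebesgue measure, and hence in $\mu$-probability. This gives \eqref{eq:D}. The converse is proved in Appendix~\ref{app}.
\end{proof}

Sufficiency is routine, and the content of the theorem is necessity. The closest result known to us is Sato's theorem \cite{Sato}: a law $\mu$ on $\R^d$ that is not carried by a hyperplane is absolutely continuous if it is {\em self-decomposable}, i.e., if $\mu_t$ is a factor of $\mu$ for all $t\in(0,1)$. By Lemma~\ref{lm:factor}, Theorem~\ref{th:finite} contains that result, and it assumes neither a factorization nor infinite divisibility. The use of all small bandwidths is essential. The middle-thirds Cantor distribution $\mu$ has the factors $\mu_{3^{-\nu}}$, so these dilates form an admissible mollifier by Lemma~\ref{lm:factor} and Theorem~\ref{th:general}(d).

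In infinite dimensions, kernels are usually given by random series. Let $\{e_k\in\X,k\in\N\}$ and $\{e_k^*\in\X^*,k\in\N\}$ be biorthogonal, i.e., $e_j^*(e_k)$ is $1$ for $j=k$ and $0$ otherwise. The vectors need not be normalized. Let $\{u_k,k\in\N\}$ be independent real random variables with a common law $\lambda$, and suppose that
\begin{equation}\label{eq:series}
\xi=\sum_{k=1}^\infty u_ke_k
\end{equation}
converges almost surely. We set
\[
D(\lambda):=\{s>0~:~\lambda_s\mbox{ is a factor of }\lambda\}.
\]
This is the positive part of Urbanik's decomposability semigroup \cite{Urbanik,Bunge}. It is closed in $(0,+\infty)$ and under multiplication, and it is contained in $(0,1]$ unless $\lambda$ is a point mass.

\begin{theorem}\label{th:series}{\rm(admissible random series)}
Let $\mu$ be the law of \eqref{eq:series}.
\begin{itemize}
\item[{\rm(a)}] For positive $t_\nu\to0$, the mollifier $\{\mu_{t_\nu},\nu\in\N\}$ is admissible if and only if there is $m_0$ such that, for each $m\geq m_0$, one has $t_\nu/t_m\in D(\lambda)$ for all sufficiently large $\nu$.
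\item[{\rm(b)}] The kernel $\mu$ is admissible if and only if $(0,s_0)\subset D(\lambda)$ for some $s_0>0$.
\item[{\rm(c)}] If $\mu$ is not admissible, then there is a compact set $K$ such that the lsc function $g=-\one_K$ satisfies
\[
\E\big[g(\,\cdot+t\xi)\big]\equiv0~\mbox{ for almost every }t>0,\qquad \liminf_{t\downarrow0}\E\big[g(t\xi)\big]=-1.
\]
\end{itemize}
\end{theorem}

The proof uses a single set that detects all factorizations. Let $A_\lambda$ be the Borel set of points $x\in\X$ for which the empirical distributions $n^{-1}\sum_{k\leq n}\delta_{e_k^*(x)}$ converge weakly to $\lambda$. The Glivenko-Cantelli theorem gives $\mu(A_\lambda)=1$.

\begin{lemma}\label{lm:series}
If $s\in D(\lambda)$, then $\mu_s$ is a factor of $\mu$. If $s>0$ and $s\notin D(\lambda)$, then $q_s(A_\lambda)=0$.
\end{lemma}
\begin{proof}
Suppose that $\lambda=\lambda_s*\rho$. Let $\{v_k\}$ be independent with law $\rho$ and independent of $\{u_k\}$. The series $\sum_k(su_k+v_k)e_k$ converges almost surely and has law $\mu$. Hence $\sum_kv_ke_k$ converges almost surely as well, and $\mu_s$ is a factor of $\mu$.

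Next, suppose that $y+s\xi\in A_\lambda$ with positive probability for some $y\in\X$. Let $y_k:=e_k^*(y)$ and $\rho^n:=n^{-1}\sum_{k\leq n}\delta_{y_k}$, and denote characteristic functions by a hat. Fix $z\in\R$. By the strong law of large numbers for bounded independent variables,
\[
\frac1n\sum_{k=1}^n\exp\big(iz(y_k+su_k)\big)-\widehat{\rho^n}(z)\widehat\lambda(sz)\to0\quad\mbox{almost surely}.
\]
The first term tends to $\widehat\lambda(z)$ with positive probability, and the second is not random. Therefore $\widehat{\rho^n}(z)\widehat\lambda(sz)\to\widehat\lambda(z)$ for every $z$, so $\rho^n*\lambda_s\to\lambda$ weakly. It follows that $\{\rho^n\}$ is tight. Any weak cluster point $\rho$ satisfies $\rho*\lambda_s=\lambda$, and thus $s\in D(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:series}]
(a) Under the stated condition, Lemmas~\ref{lm:series} and~\ref{lm:factor} give Theorem~\ref{th:general}(d) with $\eps_m=0$ for $m\geq m_0$ and $\eps_m=1$ otherwise. Conversely, suppose that Theorem~\ref{th:general}(d) holds and let $m$ be such that $\eps_m<1$. Since $\mu_{t_m}(t_mA_\lambda)=1$, we have $q_{t_\nu/t_m}(A_\lambda)\to1$. By Lemma~\ref{lm:series}, $t_\nu/t_m\in D(\lambda)$ for large $\nu$.

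(b) Sufficiency follows from (a). Necessity follows from \eqref{eq:D} for $A=A_\lambda$ and Lemma~\ref{lm:series}.

(c) Here $\lambda$ is not a point mass, so $\mu$ has no atoms and $D(\lambda)\subset(0,1]$. Suppose that $D(\lambda)$ has positive Lebesgue measure. The sum of two sets of positive measure contains an interval by Steinhaus's theorem. Taking logarithms, we see that the semigroup $D(\lambda)$ contains an interval $[a,b]$ with $0<a<b<1$. It then contains all intervals $[a^j,b^j]$, which cover some $(0,s_0)$. This contradicts (b), so $D(\lambda)$ is a null set.

Choose compact sets $K_j\subset A_\lambda$ with $\mu(K_j)>1-1/j$, and numbers $s_j\in(0,1/j)$ with $s_jK_j\subset\ball(0,1/j)$. The set $K:=\{0\}\cup\bigcup_js_jK_j$ is compact and $\mu_{s_j}(K)\to1$. By Lemma~\ref{lm:series}, $q_t(K)=0$ for all $t$ outside the null set $\bigcup_js_jD(\lambda)$.
\end{proof}

\begin{corollary}\label{cor:gauss}{\rm(characterization of Gaussian smoothing)}
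Suppose that $\lambda$ is not a point mass and $\int\exp(c|u|^p)\,\lambda(du)<+\infty$ for some $c>0$ and $p>1$. Then the law of \eqref{eq:series} is an admissible kernel if and only if $\lambda$ is normal.
\end{corollary}
\begin{proof}
A normal law has $D(\lambda)=(0,1]$. For the converse, Young's inequality shows that $\widehat\lambda$ is an entire function of order at most $p/(p-1)$. If $\lambda=\lambda_s*\rho$, then $\rho$ has all exponential moments by Tonelli's theorem, and $\widehat\lambda(z)=\widehat\lambda(sz)\widehat\rho(z)$ for all complex $z$. A zero $z_0$ of $\widehat\lambda$ therefore produces the zeros $z_0/s$, $s\in D(\lambda)$. Since zeros are isolated and $D(\lambda)$ contains an interval, $\widehat\lambda$ has no zeros. By Hadamard's factorization theorem, $\widehat\lambda$ is the exponential of a polynomial. Marcinkiewicz's theorem \cite[Chapter~7]{Lukacs} states that such a characteristic function has an exponent of degree at most two. Hence $\lambda$ is normal.
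\end{proof}

\section{Applications}

We first examine common kernels on function spaces. We then compute an epi-limit that the condition of \cite{ENW} does not cover, and finally return to the varying integrands of \cite{FKR}.

\subsection{Smoothing in Function Spaces}

If $\lambda$ has a density, then every truncation of the series \eqref{eq:series} defines an admissible kernel by Theorem~\ref{th:finite}. If $\lambda$ also has bounded support, then the full series never does, by Corollary~\ref{cor:gauss}. The failure is therefore invisible at any fixed level of discretization. Bounded admissible kernels do exist, because \eqref{eq:D} passes from $\mu$ to any probability that is absolutely continuous with respect to $\mu$. An example is a Gaussian series conditioned on a ball.

The Besov priors of \cite{LSS} are wavelet series whose coefficients have densities proportional to $\exp(-|u|^p)$, with $p\geq1$. As kernels, they are admissible exactly when $p\in\{1,2\}$. For $p>1$, this is Corollary~\ref{cor:gauss}. For $p=1$, one has $\widehat\lambda(z)=1/(1+z^2)$, and so
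\[
\lambda=\lambda_s*\big(s^2\delta_0+(1-s^2)\lambda\big)\quad\forall s\in(0,1).
\]
This also shows that Corollary~\ref{cor:gauss} does not extend to $p=1$.

For the uniform law on $[-1,1]$, one has $D(\lambda)=\{1/j:j\in\N\}$, a fact known from the comparison of location experiments \cite{Lehmann}. Indeed, the zeros of $\widehat\lambda(z)=(\sin z)/z$ force $1/s$ to be an integer, and dividing $[-1,1]$ into $j$ equal parts gives the factorization. By Theorem~\ref{th:series}(a), the bandwidths $2^{-\nu}$ and $3^{-\nu}$ produce admissible mollifiers, while $1/\nu$ does not. Moreover, the two admissible choices disagree. Let $K\subset A_\lambda$ be compact with $\mu(K)>0$, and let $g=-\one_{K/2}$. By Lemmas~\ref{lm:factor} and~\ref{lm:series}, $\inf S^\nu g\to-1$ for the bandwidths $2^{-\nu}$, whereas $S^\nu g\equiv0$ for the bandwidths $3^{-\nu}$.

\subsection{Sign Constraints}\label{sec:sign}

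Let $\X=\ell^2$ and $C:=\{x\in\ell^2:x_k\geq0~\forall k\}$. For a bounded continuous function $g_0$, the lsc function $g:=g_0+\one_{\X\setminus C}$ includes a fixed charge for violating the sign constraint. Since $C$ has empty interior, the values of $g$ on $C$ cannot be approached through points of continuity. We smooth with $\xi=(\sigma_ku_k)_{k\in\N}$, where the $u_k$ are independent standard normal variables, $\sigma_k\in(0,1)$, and $\sum_k\sigma_k^2<+\infty$.

\begin{proposition}{\rm(Gaussian smoothing of a sign constraint)}
As $t\downarrow0$, the functions $\E[g(\,\cdot+t\xi)]$ epi-converge to $g$ if $\sum_k\sigma_k^2\log(1/\sigma_k)<+\infty$, and to $g_0+1$ otherwise.
\end{proposition}
\begin{proof}
The kernel is admissible, so the epi-limit is $g_\NN$, with $\NN$ as in Corollary~\ref{cor:density}. Clearly $g\leq g_\NN\leq g_0+1$. Set $l_k:=\log(1/\sigma_k)$.

If the series converges, then $z:=(2\sigma_k\sqrt{l_k})_{k\in\N}\in\ell^2$ and $\Prob(z_k+\sigma_ku_k<0)\leq\sigma_k^2$. Hence $\Prob(z+\xi\in C)>0$. For $x\in C$, $\delta>0$, and small $t$, the point $x+tz+t\xi$ lies in $C\cap\ball(x,\delta)$ with positive probability. So $C\cap\ball(x,\delta)\notin\NN$, which gives $g_\NN=g$.

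If $C\in\NN$, then $g_\NN=g_0+1$. It remains to show that $C\notin\NN$ forces the series to converge. Since $C$ is a cone, there is then $z\in\ell^2$ with $\Prob(z+\xi\in C)>0$. The numbers $p_k:=\Prob(u_k>z_k/\sigma_k)$ are therefore summable. If $z_k\geq\sigma_k\sqrt{l_k}$, then $\sigma_k^2l_k\leq z_k^2$. Otherwise, for large $k$,
\[
p_k\geq\Prob\big(u_k>\sqrt{l_k}\big)\geq\exp(-l_k)=\sigma_k\geq\sigma_k^2l_k.
\]
Thus $\sum_k\sigma_k^2l_k<+\infty$.
\end{proof}

\subsection{Varying Integrands}

Let $\PP$ be the set of probabilities on $\X$, with a metric $d_\PP$ for weak convergence. The relaxed problems of \cite[Section~4.2]{FKR} minimize
\[
\phi^\nu(x,Q):=\int_\X g^\nu(x+\xi)\,Q(d\xi)+\theta^\nu d_\PP(Q,P^\nu)
\]
over $\X\times\PP$. The intended limit $\phi(x,Q)$ equals $g(x)$ if $Q=\delta_0$ and $+\infty$ otherwise. Epi-convergence is obtained there under the rate condition $\theta^\nu d_\PP(P^\nu,\delta_0)\to0$. For admissible mollifiers and bounded data with $g=g_\NN$, neither this condition nor the relaxation is needed.

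\begin{proposition}{\rm(mollifiers without a rate condition)}
Let $\{P^\nu,\nu\in\N\}$ be admissible and let $\{g,g^\nu,\nu\in\N\}$ be uniformly bounded Borel functions with $g=g_\NN$. Suppose that $g^\nu\to g$ pointwise and that $\liminf_{(\nu,y)\to(+\infty,x)}g^\nu(y)\geq g(x)$ for each $x\in\X$. Then $S^\nu g^\nu$ epi-converges to $g$, and $\phi^\nu$ epi-converges to $\phi$ whenever $\theta^\nu\to+\infty$.
\end{proposition}
\begin{proof}
Let $(x^\nu,Q^\nu)\to(x,Q)$. If $Q\neq\delta_0$, then the penalty term tends to $+\infty$. Suppose that $Q=\delta_0$. For $\alpha<g(x)$, one has $g^\nu\geq\alpha$ on a fixed ball around $x$ for large $\nu$. Hence $\liminf_\nu\int g^\nu(x^\nu+\xi)\,Q^\nu(d\xi)\geq\alpha$. This proves condition (i) for both sequences.

Next, let $\alpha>g(x)=g_\NN(x)$ and $\delta>0$. The set $\ball(x,\delta)\cap\{g<\alpha\}$ is not in $\NN$, and it is covered by the sets
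\[
A_m:=\{y\in\ball(x,\delta):g^\nu(y)<\alpha~~\forall\nu\geq m\},\quad m\in\N.
\]
By Theorem~\ref{th:general}, $q^\nu(A_m)\to1$ for some $m$. As in the proof of that theorem, there are points $y^\nu\in\ball(x,2\delta)$ with $\limsup_\nu S^\nu g^\nu(y^\nu)\leq\alpha$. Since $\phi^\nu(\,\cdot\,,P^\nu)=S^\nu g^\nu$, condition (ii) follows for both sequences.
\end{proof}

\appendix

\section{Proof of Necessity in Theorem~\ref{th:finite}}\label{app}

Let $\mu$ be a probability on $\R^d$, $d\geq1$, that satisfies \eqref{eq:D} and is not carried by a hyperplane. We must show that $\mu$ is absolutely continuous. Testing \eqref{eq:D} on an arbitrary null set is not enough; for instance, a planar null set can contain circles of all radii \cite{BesicovitchRado}. Instead, we build long convolutions that are mostly absolutely continuous with respect to $\mu$. We then show that some of them are also mostly absolutely continuous with respect to Lebesgue measure.

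We write $|\cdot|$ for the Lebesgue measure of a set. For a probability $\sigma$, let $\ac(\sigma)$ be the mass of its absolutely continuous part {\em with respect to $\mu$}. Set $n:=3d$, and let $G\subset(\R^d)^n$ be the open set of tuples $(y_1,\dots,y_n)$ such that
\begin{equation}\label{eq:det}
\det\big(y_{i_1}-y_{j_1},\dots,y_{i_d}-y_{j_d}\big)\neq0
\end{equation}
for every choice of $2d$ distinct indices.

For a hyperplane $H$, the number $q_t(H)$ is the largest $\mu$-mass of a hyperplane parallel to $H$. It does not depend on $t$ and is less than $1$, so $\mu(H)=0$ by \eqref{eq:D}. Fubini's theorem then gives $\mu^{\otimes n}(G)=1$.

The first lemma converts \eqref{eq:D} into domination of measures. Its use of a minimax theorem follows the pattern of Rainwater's lemma \cite{Rainwater}.

\begin{lemma}\label{lm:dom}
Let $\tau\ll\mu$ be a probability, $B$ a Borel set with $\mu(B)>0$, and $\eps>0$. There is $M\geq1$ such that, for every sufficiently small $t>0$, some probability $\kappa$ satisfies
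\[
\big(\kappa*\tau_t-M\mu|_B\big)_+(\R^d)<\eps.
\]
\end{lemma}
\begin{proof}
We may assume that $B$ is compact. Let $C$ be its closed $1$-neighborhood. If the claim fails, then there are $t_k\to0$ such that
\[
\inf_\kappa\,\sup_h\Big\{\int h\,d(\kappa*\tau_{t_k})-2^k\int_Bh\,d\mu\Big\}\geq\eps,
\]
where $\kappa$ ranges over the probabilities on $C$ and $h$ over the continuous functions from $\R^d$ to $[0,1]$. The expression in braces is affine and continuous in each variable. Both sets are convex, and the first is weakly compact. By the minimax theorem \cite{Sion}, the infimum and the supremum can be interchanged. Thus there are continuous $h_k:\R^d\to[0,1]$ with
\begin{equation}\label{eq:minimax}
\int h_k(y+t_kx)\,\tau(dx)\geq\frac\eps2+2^k\int_Bh_k\,d\mu\quad\forall y\in C.
\end{equation}
In particular, $\int_Bh_k\,d\mu\leq2^{-k}$, so $h_k\to0$ $\mu$-a.e.\ on $B$. For some $k_0$, the set
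\[
A:=\{x\in B:h_k(x)\leq\eps/4~~\forall k\geq k_0\}
\]
has $\mu(A)>0$. By \eqref{eq:D}, there are points $y_k$ with $\mu(\{x:y_k+t_kx\in A\})\to1$. The same limit holds for $\tau$, because $\tau\ll\mu$. By \eqref{eq:local}, $y_k\in C$ for large $k$. The left-hand side of \eqref{eq:minimax} at $y_k$ is at most $\eps/4+o(1)$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lm:iter}
For each $\eta\in(0,1)$, there is a probability $\rho$ with $\rho^{\otimes n}(G)>1-\eta$ and the following property. Let $1\leq l\leq n$, let $\sigma$ be a probability with $\ac(\sigma)>0$, and let $N\subset\R^{l+1}$ be a Lebesgue null set. Then there are $(b_0,\dots,b_l)\in(0,1)^{l+1}\setminus N$ and a probability $\kappa$ such that
\[
\ac\big(\kappa*\sigma_{b_0}*\rho_{b_1}*\cdots*\rho_{b_l}\big)>(1-\eta)\ac(\sigma).
\]
\end{lemma}
\begin{proof}
Set $\eps:=\eta/(2n+2)$ and apply Lemma~\ref{lm:dom} with $\tau=\mu$ and $B=\R^d$. We obtain $M$ such that, for every small $u>0$, there is a probability $\rho$ for which the minimum of the measures $\rho*\mu_u$ and $M\mu$ has mass exceeding $1-\eps$. Choose a compact set $K\subset G$ with $\mu^{\otimes n}(K)>1-\eps M^{-n}$. Then
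\[
(\rho*\mu_u)^{\otimes n}(K)\geq(1-\eps)^n-\eps\geq1-(n+1)\eps.
\]
The set $K$ does not depend on $u$ and has positive distance from the complement of $G$. Hence $\rho^{\otimes n}(G)>1-(n+2)\eps\geq1-\eta$ if $u$ is small enough. Fix such $u$ and $\rho$.

Let $F$ be a Borel set with $(\rho*\mu_u)|_F\ll\mu$ and $(\rho*\mu_u)(F)>1-\eps$. Then
\[
B:=\{x:\rho(F-ux)>1-\eps\}
\]
has $\mu(B)>0$. Given $\sigma$, let $\tau$ be its normalized $\mu$-absolutely continuous part. By Lemma~\ref{lm:dom}, for every small $t$ there are a probability $\kappa$ and a measure $\pi\leq\kappa*\tau_{t/u}$ of mass exceeding $1-\eps$ with $\pi\ll\mu|_B$. Since $\rho*\pi_u\ll\rho*\mu_u$, we have $(\rho*\pi_u)|_F\ll\mu$. By the choice of $B$, the mass of this restriction is at least $(1-\eps)^2$. Finally, $\rho*\kappa_u*\sigma_t\geq\ac(\sigma)\,\rho*\pi_u$. We have shown that, for every sufficiently small $t$, some probability $\kappa'$ satisfies
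\[
\ac(\rho*\kappa'*\sigma_t)\geq(1-\eps)^2\ac(\sigma).
\]

Apply this step $l+1$ times, each time to the preceding output, with parameters $t_0,\dots,t_l\in(0,1)$. The result has the form $\kappa*\sigma_{b_0}*\rho_{b_1}*\cdots*\rho_{b_l}$, where $b_i=t_it_{i+1}\cdots t_l$ and $\kappa$ collects all other factors, including the last copy of $\rho$. The required inequality holds because $(1-\eps)^{2l+2}>1-\eta$.

It remains to avoid $N$. The map $t\mapsto b$ is a diffeomorphism of $(0,+\infty)^{l+1}$, so the preimage $N'$ of $N$ is null. By Fubini's theorem, we can choose $t_0,\dots,t_{l-1}$ successively, each as small as its step requires, so that the corresponding sections of $N'$ remain null. We then choose a sufficiently small $t_l$ outside the last section.
\end{proof}

The next lemma is the core of the proof and does not use \eqref{eq:D}. Averaging a collision probability over parameters is the method of Kaufman's proof of the projection theorem \cite{Kaufman}. No energy bound is available here, and domination by $\mu$ takes its place. It is important that the exceptional set $N_1$ does not depend on $\kappa$.

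\begin{lemma}\label{lm:smooth}
For each probability $\rho$ on $\R^d$, there is a Lebesgue null set $N_1\subset\R^d$ with the following property. Let $a\in(0,1)^d\setminus N_1$, let $\kappa$ be a probability, and set $\sigma:=\kappa*\rho_{a_1}*\cdots*\rho_{a_d}$. Then, for almost every $s\in(0,+\infty)^n$, the Lebesgue absolutely continuous part of $\kappa*\rho_{s_1}*\cdots*\rho_{s_n}$ has mass at least
\[
\rho^{\otimes n}(G)-n^d\big(1-\ac(\sigma)\big).
\]
\end{lemma}
\begin{proof}
{\em Step 1: the exceptional set.} Let $y_1,\dots,y_n,y_1',\dots,y_n'$ have law $\rho$ and let $\xi,\xi'$ have law $\mu$, all independent. Let $r$ range over $\{1/k:k\in\N\}$. Set $v_i:=y_i-y_i'$ for $i\leq n$, and let $v_{n+1},\dots,v_{n+d}$ be the standard basis vectors multiplied by $r$. For a $d$-element subset $J$ of $\{1,\dots,n+d\}$, define the parallelepiped
\[
Z_J:=\Big\{\sum_{j\in J}c_jv_j~:~c_j\in[-1,1]\Big\}.
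\]
Set $w_J:=1/|Z_J|$ if $|Z_J|>0$ and $w_J:=0$ otherwise. Since $n=3d$, we can fix for each $J$ distinct indices $i_1,\dots,i_d,j_1,\dots,j_d$ in $\{1,\dots,n\}\setminus J$. Let $T_J$ be the matrix with columns $y'_{i_k}-y_{j_k}$, $k=1,\dots,d$. For $L\in\N$ and $a\in\R^d$, set
\[
\Phi_{L,r}(a):=\sum_J\E\Big[w_J\,\one\big\{|\det T_J|\geq1/L,~~\xi-\xi'-T_Ja\in n(L+1)Z_J\big\}\Big].
\]
Integrating in $a$ first, we obtain
\[
\int_{\R^d}\Phi_{L,r}(a)\,da\leq\binom{n+d}{d}L\,\big(n(L+1)\big)^d.
\]
By Fatou's lemma, there is a null set $N_1$, depending only on $\mu$ and $\rho$, such that
\begin{equation}\label{eq:Phi}
\liminf_{r\to0}\Phi_{L,r}(a)<+\infty\quad\forall L\in\N,~a\notin N_1.
\end{equation}

{\em Step 2: reduction to a collision estimate.} Let $a$, $\kappa$, and $\sigma$ be as in the statement. There are Borel sets $F_M$, $M\in\N$, with $\sigma|_{F_M}\leq M\mu$ and $\sigma(F_M)\to\ac(\sigma)$. Fix $M$. Let $\omega$ and $\omega'$ have law $\kappa$ and be independent of each other and of the earlier variables. Let $\Gamma$ be the event that $(y_1,\dots,y_n)\in G$ and
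\[
\omega+\sum_{k=1}^da_ky_{m_k}\in F_M\quad\mbox{for all distinct }m_1,\dots,m_d\in\{1,\dots,n\}.
\]
Then $\Prob(\Gamma)\geq\rho^{\otimes n}(G)-n^d(1-\sigma(F_M))$. It suffices to show that, for almost every $s$, the image of $\Prob|_\Gamma$ under $\omega+\sum_{i\leq n}s_iy_i$ is Lebesgue absolutely continuous.

The set $G$ is a countable union of products $V=V_1\times\cdots\times V_n$ of closed balls. We may therefore replace $\Gamma$ by $\Gamma_V:=\Gamma\cap\{(y_1,\dots,y_n)\in V\}$ for one such $V$. Let $\Gamma_V'$ be the same event for the primed variables. Let $L$ be any integer so large that all determinants in \eqref{eq:det} have modulus at least $1/L$ on $V$. Define
\[
p_r(s):=\Prob\Big(\Gamma_V\cap\Gamma_V'\cap\Big\{\omega-\omega'+\sum_{i\leq n}s_iv_i\in[-r,r]^d\Big\}\Big).
\]
We will prove that
\begin{equation}\label{eq:collision}
r^{-d}\int_{(0,L)^n}p_r(s)\,ds\leq8^dL^nM^2\,\Phi_{L,r}(a).
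\end{equation}
By \eqref{eq:Phi} and Fatou's lemma, this gives $\liminf_{r\to0}r^{-d}p_r(s)<+\infty$ for almost every $s\in(0,L)^n$. The convolution of the image measure with the uniform law on $[0,r]^d$ has a density whose squared $L^2$-norm is at most $r^{-d}p_r(s)$. Weak compactness in $L^2$ then shows that the image measure has a density. Since $L$ can be arbitrarily large, the lemma follows from \eqref{eq:collision}.

{\em Step 3: proof of \eqref{eq:collision}.} Fix an outcome, and let $J$ maximize $|Z_J|$, so that $|Z_J|\geq(2r)^d$. By Cramer's rule, all of $v_1,\dots,v_{n+d}$ belong to $Z_J$. In particular, $[-r,r]^d\subset dZ_J$. Consider the set
\[
\Sigma:=\Big\{s\in(0,L)^n~:~\omega-\omega'+\sum_{i\leq n}s_iv_i\in[-r,r]^d\Big\}.
\]
It is empty unless $\omega-\omega'\in(nL+d)Z_J$. Each point of $\Sigma\times(0,1)^d$ satisfies
\[
\omega-\omega'+\sum_{i\leq n+d}s_iv_i\in[-2r,2r]^d.
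\]
Integrating first in the variables $s_j$, $j\in J$, we obtain $|\Sigma|\leq L^n(8r)^dw_J$. Consequently,
\begin{equation}\label{eq:sumJ}
r^{-d}\int_{(0,L)^n}p_r(s)\,ds\leq8^dL^n\sum_J\E\big[w_J\one_{\Omega_J}\big],
\end{equation}
where
\[
\Omega_J:=\Gamma_V\cap\Gamma_V'\cap\{v_i\in Z_J~\forall i\}\cap\{\omega-\omega'\in(nL+d)Z_J\}.
\]

Now fix any $J$, with the indices chosen in Step 1, and set
\[
U:=\omega+\sum_{k=1}^da_ky_{i_k},\qquad U':=\omega'+\sum_{k=1}^da_ky'_{j_k}.
\]
On $\Omega_J$, both $U$ and $U'$ belong to $F_M$. Also, $|\det T_J|\geq1/L$ there, because $V$ is a product set. Moreover, on $\Omega_J$,
\[
U-U'-T_Ja=\omega-\omega'+\sum_{k=1}^da_k(v_{i_k}+v_{j_k})\in(nL+3d)Z_J=n(L+1)Z_J.
\]
The four objects $U$, $U'$, $T_J$, and $Z_J$ are independent, since they are functions of the disjoint families
\[
\{\omega,y_{i_k}\},\qquad\{\omega',y'_{j_k}\},\qquad\{y'_{i_k},y_{j_k}\},\qquad\{y_j,y'_j:j\in J,~j\leq n\}.
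\]
Both $U$ and $U'$ have law $\sigma$, and $\sigma|_{F_M}\leq M\mu$. We can therefore replace them by $\xi$ and $\xi'$ at the cost of a factor $M^2$:
\[
\E\big[w_J\one_{\Omega_J}\big]\leq M^2\,\E\Big[w_J\,\one\big\{|\det T_J|\geq1/L,~~\xi-\xi'-T_Ja\in n(L+1)Z_J\big\}\Big].
\]
Together with \eqref{eq:sumJ}, this proves \eqref{eq:collision}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:finite}]
Choose $\eta>0$ with $(n^d+3)\eta<1$. Let $\rho$ be given by Lemma~\ref{lm:iter}, and let $N_1$ be given by Lemma~\ref{lm:smooth}.

First, apply Lemma~\ref{lm:iter} to the probability $\mu$, with $l=d$ and $N=\R\times N_1$. After absorbing $\mu_{b_0}$ into $\kappa$, we obtain $a\in(0,1)^d\setminus N_1$ and a probability $\kappa$ such that
\[
\sigma:=\kappa*\rho_{a_1}*\cdots*\rho_{a_d}\quad\mbox{has}\quad\ac(\sigma)>1-\eta.
\]
By Lemma~\ref{lm:smooth}, for all $s\in(0,+\infty)^n$ outside a null set $N_2$, the Lebesgue absolutely continuous part of $\kappa*\rho_{s_1}*\cdots*\rho_{s_n}$ has mass exceeding $1-(n^d+1)\eta$.

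Second, apply Lemma~\ref{lm:iter} to $\sigma$, with $l=n$ and the null set
\[
N=\big\{b\in(0,+\infty)^{n+1}:(b_1,\dots,b_n)/b_0\in N_2\big\}.
\]
We obtain a probability $\pi:=\kappa'*\sigma_{b_0}*\rho_{b_1}*\cdots*\rho_{b_n}$ with $\ac(\pi)>1-2\eta$ and $s:=(b_1,\dots,b_n)/b_0\notin N_2$. The measure $(\kappa*\rho_{s_1}*\cdots*\rho_{s_n})_{b_0}$ is a factor of $\pi$. Hence the Lebesgue absolutely continuous part of $\pi$ has mass exceeding $1-(n^d+1)\eta$.

The masses of the $\mu$-absolutely continuous and the Lebesgue absolutely continuous parts of $\pi$ add up to more than $1$. These parts are therefore not mutually singular. It follows that the Lebesgue absolutely continuous part of $\mu$ has a mass $c>0$. Every Borel set $A$ with $|A|=0$ then satisfies $q_t(A)\leq1-c$ for all $t>0$, and \eqref{eq:D} gives $\mu(A)=0$.
\end{proof}

\end{document}
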